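\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{problem}{Problem}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}

\title{\LARGE \bf A Short Convergence Proof for Damped Policy Iteration in\\ Model-Free LQR with a Positive Definite State Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Jing, Bai, George, Chakrabortty and Sharma: their damped policy iteration learns the optimal linear quadratic regulator (LQR) without an initial stabilizing gain. The hypotheses are theirs, namely a stabilizable continuous-time plant, positive definite weights, exact data satisfying a rank condition, a small enough step size and a large enough initial damping. The proof uses only completion of squares and the integral solution of the Lyapunov equation. It yields an explicit step size bound that does not depend on the initial damping. A scalar example shows that this bound cannot be enlarged by a constant factor.
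\end{abstract}

\section{Introduction}

Policy iteration is a basic method of reinforcement learning (RL) for the linear quadratic regulator (LQR). Kleinman \cite{Kleinman68} proved its convergence in continuous time, and Jiang and Jiang \cite{Jiang12} showed how to run it on measured data. Both start from a stabilizing gain, which is hard to supply for an unknown plant. Drawing on Feng and Lavaei \cite{Feng20}, Jing et al.\ \cite{Jing21} replace the system matrix $A$ by $A-\alpha I$ and lower the damping $\alpha$ in steps of a fixed size $\eta$. A step is accepted only if the new cost matrix is positive definite and close to the previous one. Their main result \cite[Theorem 1]{Jing21} is that the gains converge to the optimal gain, given a stabilizable plant, positive definite weights, sufficiently rich data and suitable parameters.

The proof in \cite{Jing21} follows the curve of optimal gains $K^*(\alpha)$. It imports the continuity of this curve from \cite{Feng20} and the convergence of policy iteration from \cite{Jiang12}. It then adds a robustness lemma along the curve and two uniform continuity arguments. The related works that we know of treat other update rules. Discounting is used for discrete-time stabilization in \cite{Lamperski20,Perdomo21,Zhao22}. Continuous-time homotopy methods appear in \cite{Chen22,Fan25,Zhang25}, and a finite-horizon alternative in \cite{Wu26}.

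Our proof does without the curve $K^*(\alpha)$. The damping takes finitely many values, so it is eventually constant, and from then on the cost matrices $P_k$ decrease. If the final damping were positive, the cost matrix $P'$ tested at the next lower damping would satisfy
\[
P_k\preceq P'\preceq cP_{k-1}
\]
for large $k$, with $c$ close enough to $1$ that $P'$ is accepted. This is a contradiction. No result on Riccati equations, on their dependence on parameters, or on the convergence of policy iteration is invoked.

The ingredients have precedents. The monotonicity argument is Kleinman's \cite{Kleinman68}, and the treatment of the data follows \cite{Jiang12}. Both are proved here. The analyses of discount annealing in \cite{Perdomo21,Zhao22} use two ideas that we also use: the undiscounted optimal cost bounds the discounted ones, and a cost bound permits a definite change of the discount. Explicit decrements in continuous time are given in \cite{Chen22,Zhang25}. Our contribution is to reduce the theorem of \cite{Jing21}, including its acceptance test, to the two-sided bound above.

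Section \ref{sec:LQR} states the algorithm and the theorem. Section \ref{sec:dist} recovers the application to distributed stabilization. Section \ref{sec:example} examines the step size bound on an example, and Section \ref{sec:conclusion} concludes. Theorem \ref{th:LQR} is proved in the appendix.

\textbf{Notation}: For symmetric matrices, $X\preceq Y$ (resp.\ $X\prec Y$) means that $Y-X$ is positive semi-definite (resp.\ definite). The extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\|\cdot\|$ is the spectral norm. A matrix is stable if all its eigenvalues have negative real part.

\section{Model-Free LQR by Damped Policy Iteration}\label{sec:LQR}

Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$ be unknown, let $Q\succ0$ and $R\succ0$ be given, and consider
\begin{equation}\label{LQR}
\dot x=Ax+Bu,\qquad J=\int_0^\infty(x^TQx+u^TRu)\,dt.
\end{equation}
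The optimal gain $K^*$ is the stabilizing gain whose feedback $u=-K^*x$ minimizes $J$ for every initial state. The data $\mathcal D$ consist of one trajectory $(x,u)$ of the plant on the intervals $T_i=[(i-1)\delta t,i\delta t]$, $i=1,\dots,Z$. The $i$-th rows of the matrices $I_x$ and $I_{xu}$ list the integrals over $T_i$ of the products $x_jx_l$ $(j\le l)$ and $x_ju_l$, respectively. The assumptions are those of \cite{Jing21}.

\begin{assumption}\label{as:stab}
The pair $(A,B)$ is stabilizable.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $(I_x,I_{xu})$ has full column rank $n(n+1)/2+mn$.
\end{assumption}

Observability of $(Q^{1/2},A)$, also assumed in \cite{Jing21}, follows from $Q\succ0$.

\begin{problem}\label{prob}
Compute $K^*$ from $Q$, $R$ and $\mathcal D$.
\end{problem}

\subsection{The Damped Lyapunov Equation}

For a damping $\alpha$, a gain $K$ and a symmetric matrix $X$, put
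\begin{align*}
F_{\alpha,K}&=A-\alpha I-BK,\\
H_{\alpha,K}(X)&=F_{\alpha,K}^TX+XF_{\alpha,K}+Q+K^TRK.
\end{align*}
If $F=F_{\alpha,K}$ is stable, the Lyapunov equation $H_{\alpha,K}(X)=0$ has the unique solution
\begin{equation}\label{cost}
P(\alpha,K)=\int_0^\infty e^{F^Tt}(Q+K^TRK)e^{Ft}dt\succ0.
\end{equation}
In particular, a stabilizing gain $K$ has cost $J=x(0)^TP(0,K)x(0)$.

If $K=R^{-1}B^TX$, completing the square gives, for every damping $\beta$ and gain $L$,
\begin{equation}\label{square}
\begin{split}
H_{\beta,L}(X)={}&H_{\alpha,K}(X)+2(\alpha-\beta)X\\
&+(L-K)^TR(L-K).
\end{split}
\end{equation}

\subsection{Policy Iteration from Data}

Given $\alpha$, $K$ and a symmetric matrix $W$, consider the following linear equations in the unknowns $X=X^T$ and $K'$, for $i=1,\dots,Z$:
\begin{equation}\label{data}
\begin{split}
x^TXx\Big|_{(i-1)\delta t}^{i\delta t}=\int_{T_i}\big[&x^T(2\alpha X-W)x\\
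&+2(u+Kx)^TRK'x\big]dt.
\end{split}
\end{equation}
They do not involve $A$ or $B$. With $W=Q+K^TRK$ they are equation (16) of \cite{Jing21}, written row by row.

\begin{lemma}\label{le:data}
Under Assumption \ref{as:rank}, $(X,K')$ solves \eqref{data} if and only if $F_{\alpha,K}^TX+XF_{\alpha,K}+W=0$ and $K'=R^{-1}B^TX$.
\end{lemma}

{\it Proof.} Put $M=F_{\alpha,K}^TX+XF_{\alpha,K}+W$ and $N=B^TX-RK'$. Differentiating $x^TXx$ along \eqref{LQR} shows that the left side of \eqref{data} minus the right side equals
\[
\int_{T_i}\big[x^T(M+K^TN+N^TK)x+2u^TNx\big]dt.
\]
By Assumption \ref{as:rank}, this vanishes for all $i$ exactly when $N=0$ and $M+K^TN+N^TK=0$, that is, when $M=0$ and $N=0$. \QEDA

\subsection{Convergence without Stabilizing Initialization}

Algorithm \ref{alg} is Algorithms 1 and 2 of \cite{Jing21} written as one loop. The final stopping test is omitted, because the theorem concerns the limit $k\to\infty$. As in \cite[(17)]{Jing21}, a solution must satisfy the data equations exactly, so a trial whose equations are inconsistent fails.

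\begin{algorithm}[htbp]
\small
\caption{Damped policy iteration \cite{Jing21} for Problem \ref{prob}}\label{alg}
\textbf{Input}: $Q$, $R$, $\mathcal D$, tolerance $\sigma>0$, step size $\eta>0$, integer $S\ge1$.\\
Start from $\alpha_0=S\eta$, $K_0=0$, $P_{-1}=0$. For $k=0,1,\dots$, use \eqref{data} with $K=K_k$ and $W=Q+K_k^TRK_k$ as follows.
\begin{itemize}
\item[1.] If $\alpha_k\ge\eta$, try the dampings $\alpha_k-\eta,\alpha_k-2\eta,\dots,0$ in turn, stopping at the first failure. A damping \emph{passes} if \eqref{data} has a solution at that damping with $X\succ0$ and $\|X-P_{k-1}\|<\sigma$.
\item[2.] Let $\alpha_{k+1}$ be the last damping that passed, or $\alpha_k$ if none did.
\item[3.] Let $(P_k,K_{k+1})$ be the solution of \eqref{data} at damping $\alpha_{k+1}$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:LQR}
Let $Q\succ0$, $R\succ0$, $\sigma>0$, and let Assumptions \ref{as:stab} and \ref{as:rank} hold. Fix any $p$ with $p>\|P(0,\bar K)\|$ for some stabilizing gain $\bar K$. Suppose that
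\begin{equation}\label{step}
0<\eta\le\frac{\sigma\lambda_{\min}(Q)}{2p(p+\sigma)}
\end{equation}
and that $A-S\eta I$ is stable. Then Algorithm \ref{alg} is well defined, $A-\alpha_kI-BK_k$ is stable for every $k$, $\alpha_k=0$ for all large $k$, and $K_k\to K^*$.
\end{theorem}

\begin{remark}
Fix $\eta$ as in \eqref{step} and an integer $S_0>\|A\|/\eta$. Then $K_k\to K^*$ for every $S\ge S_0$, which is \cite[Theorem 1]{Jing21}. A single $\eta$ serves all such $S$ because \eqref{step} does not involve $\alpha_0$, whereas the moduli of continuity in \cite{Jing21} are taken over $[0,\alpha_0]$. The theorem also covers a fixed $\alpha_0>0$ with $A-\alpha_0I$ stable and $\eta=\alpha_0/S$, for all large $S$. The gain $\bar K$ appears only in the analysis.
\end{remark}

\section{Obtaining a Distributed Stabilizing Controller}\label{sec:dist}

For completeness we derive the second result of \cite{Jing21}, by the policy improvement argument used there. Partition the state and the input among agents, and let $B$ be block diagonal. Let $\mathcal E$ be the edge set of an undirected communication graph, including all pairs $(i,i)$. Call a block matrix \emph{structured} if its $(i,j)$ block vanishes whenever $(i,j)\notin\mathcal E$.

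The procedure of \cite[Algorithm 3]{Jing21} takes a block diagonal $R'\succ0$ and a number $\gamma>0$.
\begin{itemize}
\item[1.] Run Algorithm \ref{alg} with $Q=I$ and $R=I$ until $\alpha_k=0$, and set $K_s=K_k$.
\item[2.] Minimize the trace of $P_d$ over all $(P_d,D,E)$ such that $P_d\succeq\gamma I$ is structured, $D\succeq\gamma I$, and $(P_d,E)$ solves \eqref{data} with $\alpha=0$, $K=K_s$, $W=D$.
\item[3.] Return $K_d=s{R'}^{-1}E$, where $s>0$ and $s\ge\lambda_{\max}(K_s^TR'K_s)/\lambda_{\min}(D)$.
\end{itemize}

\begin{theorem}\label{th:MAS}
Let $B$ be block diagonal, and let the hypotheses of Theorem \ref{th:LQR} hold with $Q=I$, $R=I$, so that Step 1 terminates. If some structured $Y\succ0$ satisfies $F_{0,K_s}^TY+YF_{0,K_s}\prec0$, then $K_d$ is structured and $A-BK_d$ is stable.
\end{theorem}

{\it Proof.} By Lemma \ref{le:data}, the data constraint says that $D=-F_{0,K_s}^TP_d-P_dF_{0,K_s}$ and $E=B^TP_d$. A large multiple of $Y$ is thus feasible. The minimum is attained, since the trace has compact sublevel sets on the feasible set. With $X=sP_d$, the gain $K_d={R'}^{-1}B^TX$ is structured. Identity \eqref{square}, with $R'$ in place of $R$, gives
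\begin{align*}
-F_{0,K_d}^TX-XF_{0,K_d}={}&(sD-K_s^TR'K_s)+K_d^TR'K_d\\
&+(K_s-K_d)^TR'(K_s-K_d).
\end{align*}
The three terms are positive semi-definite. A common null vector $v$ has $K_dv=K_sv=0$, hence $Dv=0$ and $v=0$. The sum is therefore positive definite, and $A-BK_d$ is stable by Lyapunov's theorem. \QEDA

\section{An Example}\label{sec:example}

We show that Theorem \ref{th:LQR} becomes false if the bound in \eqref{step} is multiplied by any constant greater than $1$. Take $A=-1$, $B=b>0$, $Q=R=1$ and any data satisfying Assumption \ref{as:rank}. Then $P^*=P(0,K^*)=1/(1+\sqrt{1+b^2})$ and $K^*=bP^*$. For $0<\sigma<P^*$, put
\[
\eta_1=\frac{\sigma}{2P^*(P^*+\sigma)},\qquad \eta_2=\frac1{2(P^*-\sigma)}-1.
\]
Theorem \ref{th:LQR} gives convergence whenever $\eta<\eta_1$.

Now let $\eta\ge\eta_2$, so that $\rho=1/(2+2\eta)\le P^*-\sigma$. For any $S$, we claim that $\alpha_k\ge\eta$ and $0\le P_{k-1}\le\rho$ for all $k$. This holds at $k=0$. Suppose it holds at $k$. A positive solution at damping $0$ is the cost of a stabilizing gain, so it is at least $P^*\ge P_{k-1}+\sigma$ and is rejected. Hence $\alpha_{k+1}\ge\eta$, and $K_k=bP_{k-1}$ gives
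\[
0<P_k=\frac{1+b^2P_{k-1}^2}{2(1+\alpha_{k+1})+2b^2P_{k-1}}\le\rho.
\]
The claim follows, and so $K_k\le K^*-b\sigma$ for all $k$. Finally, as $b\to0$ the ratio $\eta_2/\eta_1$ tends to $(1+2\sigma)/(1-2\sigma)$, which is arbitrarily close to $1$ for small $\sigma$.

\section{Conclusions}\label{sec:conclusion}

Under the hypotheses of \cite[Theorem 1]{Jing21}, convergence of damped policy iteration follows from comparing Lyapunov equations at the final value of the damping. The comparison also gives an explicit step size that works for every sufficiently large initial damping. As in \cite{Jing21}, the admissible parameters depend on the unknown plant, and the data are assumed exact.

\section{Appendix: Proof of Theorem \ref{th:LQR}}

We use the standard comparison principle for the Lyapunov equation, and include its proof.

\begin{lemma}\label{le:comp}
Let $Q\succ0$ and $X\succeq0$.
\begin{itemize}
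\item[(i)] If $H_{\alpha,K}(X)\preceq0$, then $F_{\alpha,K}$ is stable and $P(\alpha,K)\preceq X$.
\item[(ii)] If $H_{\alpha,K}(X)\succeq0$ and $F_{\alpha,K}$ is stable, then $X\preceq P(\alpha,K)$.
\end{itemize}
\end{lemma}

{\it Proof.} Write $F=F_{\alpha,K}$. In case (i), $Fv=\lambda v$ with $v\ne0$ gives $2\,\mathrm{Re}(\lambda)\,v^*Xv\le-v^*Qv<0$, so $F$ is stable. For stable $F$, integrating the derivative of $e^{F^Tt}Xe^{Ft}$ and adding \eqref{cost} gives
\[
P(\alpha,K)-X=\int_0^\infty e^{F^Tt}H_{\alpha,K}(X)e^{Ft}dt,
\]
which implies both inequalities. \QEDA

\medskip
{\it Proof of Theorem \ref{th:LQR}.} By Lemma \ref{le:data}, the equations solved in iteration $k$ at a damping $\beta$ are $H_{\beta,K_k}(X)=0$ and $K'=R^{-1}B^TX$.

\smallskip
{\it Step 1: The iterates converge.} Suppose that $F_{\alpha_k,K_k}$ is stable, as it is for $k=0$. Then so is $F_{\alpha_{k+1},K_k}$: either $\alpha_{k+1}=\alpha_k$, or $\alpha_{k+1}$ passed and Lemma \ref{le:comp}(i) applies. Thus $P_k=P(\alpha_{k+1},K_k)$ and $K_{k+1}=R^{-1}B^TP_k$ are well defined, and \eqref{square} gives
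\begin{equation}\label{improve}
H_{\alpha_{k+1},K_{k+1}}(P_k)\preceq H_{\alpha_{k+1},K_k}(P_k)=0.
\end{equation}
By Lemma \ref{le:comp}(i), $F_{\alpha_{k+1},K_{k+1}}$ is stable, which completes the induction.

The sequence $\alpha_k$ is nonincreasing in $\{0,\eta,\dots,S\eta\}$, so it eventually equals a constant $\alpha$. For large $k$, \eqref{improve} and Lemma \ref{le:comp}(i) give $0\prec P_{k+1}=P(\alpha,K_{k+1})\preceq P_k$. Hence $P_k\to P_\infty\succeq0$ and $K_k\to K_\infty=R^{-1}B^TP_\infty$, and in the limit $H_{\alpha,K_\infty}(P_\infty)=0$.

\smallskip
{\it Step 2: The limit is below every undamped cost.} For any stabilizing gain $L$, \eqref{square} gives
\begin{equation}\label{residual}
H_{0,L}(P_\infty)=2\alpha P_\infty+(L-K_\infty)^TR(L-K_\infty)\succeq0.
\end{equation}
So $P_\infty\preceq P(0,L)$ by Lemma \ref{le:comp}(ii). Taking $L=\bar K$ gives $\|P_\infty\|<p$.

\smallskip
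{\it Step 3: The final damping is zero.} Suppose that $\alpha\ge\eta$. Take $k$ so large that $\alpha_k=\alpha_{k+1}=\alpha$, $\|P_{k-1}\|<p$ and $\|P_k-P_{k-1}\|<\sigma$. Put $c=1+\sigma/p$. The definition of $H$, together with \eqref{improve} and \eqref{step}, gives
\begin{align*}
H_{\alpha-\eta,K_k}(cP_{k-1})
&=cH_{\alpha,K_k}(P_{k-1})+2\eta cP_{k-1}\\
&\qquad-(c-1)(Q+K_k^TRK_k)\\
&\preceq 2\eta(p+\sigma)I-(\sigma/p)Q\preceq0,\\
H_{\alpha-\eta,K_k}(P_k)&=2\eta P_k\succeq0.
\end{align*}
By Lemma \ref{le:comp}, $F_{\alpha-\eta,K_k}$ is stable and $P'=P(\alpha-\eta,K_k)\succ0$ satisfies $P_k\preceq P'\preceq cP_{k-1}$. Therefore
\[
-\sigma I\prec P_k-P_{k-1}\preceq P'-P_{k-1}\preceq\frac{\sigma}{p}P_{k-1}\prec\sigma I.
\]
So the damping $\alpha-\eta$ passes in iteration $k$, contradicting $\alpha_{k+1}=\alpha$.

\smallskip
Thus $\alpha=0$ and $H_{0,K_\infty}(P_\infty)=0$. By Lemma \ref{le:comp}(i), $K_\infty$ is stabilizing, and its cost matrix is $P_\infty$. By Step 2 it is optimal. Any optimal gain $L$ has $P(0,L)=P_\infty$, so \eqref{residual} vanishes and $L=K_\infty$. Hence $K_k\to K^*$. \QEDA

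\end{document}
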